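\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sync}{\mathsf{Sync}}

\title{\textbf{StarSync: Reducing Noiseless Robust Translation Averaging\\ to Scalar Synchronization on Locally Dense Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translation averaging recovers camera locations from pairwise directions, some of which are corrupted. It is regarded as much harder than translation synchronization, where distances are measured too. We show that, for exact recovery, this difference almost disappears on \emph{locally dense} viewing graphs, whose two-hop neighborhoods are at most a constant factor larger than the minimum degree. We assume that clean directions are exact, that the degree is large, and that no plane conic contains more than a small fraction of the neighbors of a camera. The locations and the corrupted directions are otherwise arbitrary. When every camera has a clean majority with a fixed margin, our deterministic method, \textbf{StarSync}, reduces the problem to four scalar synchronizations on the same graph, at the cost of a locally sparse set of additional errors. Two sharp guarantees follow. On connected graphs that also satisfy a local connectivity condition, all locations are recovered in polynomial time whenever at most a fraction $1/2-\gamma$ of every cut is corrupted. On geometric graphs over a cube or a flat torus, they are recovered whenever at most a fraction $1/4-\rho$ of the edges at each camera is corrupted, in time linear in the number of cameras for fixed degree. Here $\gamma,\rho>0$ are arbitrary constants. Neither $1/2$ nor $1/4$ can be increased, even when distances are measured. No global expansion is needed.
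\end{abstract}

\section{Introduction}

Global Structure-from-Motion estimates camera rotations first and camera locations afterwards. The second task is translation averaging (TA). Its input is a viewing graph $G=(V,E)$ on $n$ cameras and a unit vector $d_{ij}=-d_{ji}$ on each edge. The edges split into an unknown clean set $E_g$ and a corrupted set $E_b$. On a clean edge,
\[
d_{ij}=(x_i^\star-x_j^\star)/\ell_{ij},\qquad \ell_{ij}=\|x_i^\star-x_j^\star\|,
\]
where $x_i^\star\in\R^3$ are the true locations and adjacent cameras have distinct locations. On a corrupted edge, $d_{ij}$ is chosen by an adversary. \emph{Exact recovery} means returning $\alpha x_i^\star+b$ for all $i$, with common $\alpha>0$ and $b\in\R^3$.

If the displacements $x_i^\star-x_j^\star$ were measured, each coordinate would be a \emph{scalar synchronization} problem: find numbers $z_i$ from corrupted differences $w_{ij}=z_i-z_j$. That problem is well understood. On any connected graph, minimizing
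\begin{equation}\label{eq:l1}
\sum_{ij\in E}|z_i-z_j-w_{ij}|
\end{equation}
succeeds as soon as the clean edges form a strict majority of every cut. The known guarantees for directions are far weaker, and the explicit ones for adversarial corruption concern complete or Erd\H{o}s--R\'enyi graphs. Real viewing graphs are different. A camera is matched mostly to nearby cameras, so the graph is dense at short range but has large diameter and poor expansion. We ask how much robustness is lost on such graphs because distances are missing.

\subsection{Related work}

ShapeFit \cite{shapefit} and LUD \cite{lud,ludtheory} are convex programs with exact recovery guarantees for Gaussian locations on Erd\H{o}s--R\'enyi graphs. Cycle-Sync \cite{cyclesync}, building on AAB \cite{aab}, separates clean from corrupted edges under conditions on triangle angles and triangle counts. In the Gaussian model, the corrupted fraction allowed by each of these analyses tends to zero as $n$ grows. TriDE \cite{tride} has a direction recovery guarantee on random geometric graphs. It uses keypoint data and a structured corruption model, and leaves adversarial corruption open.

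The closest work is TriP, by Fan, Li, Wang and Shi \cite{trip}. It treats triangles as rigid pieces of unknown size and synchronizes their log-scales. On the complete graph, for arbitrary nondegenerate locations, its $\ell_1$ version recovers the scales of the clean triangles when each camera has fewer than $n/24$ corrupted edges. The locations follow if the last stage is given the clean edges. The synthetic experiments in \cite{trip} use nearest-neighbor graphs on a planar grid and on a torus, which that theorem does not cover. Guarantees for synchronization with measured distances appear in \cite{tls}.

We take the idea of synchronizing local scales in the logarithmic domain from \cite{trip} and from Cui and Tan \cite{cuitan}. The latter already assign one scale to each camera and then solve for positions, using feature tracks to obtain relative lengths. Our task is to obtain those lengths from corrupted directions alone. Several tools are classical. Conics enter as in the rigidity theory of bipartite frameworks \cite{bolkerroth}. Our greedy clustering is an exhaustive, repeated form of RANSAC \cite{ransac}. The level-set analysis of \eqref{eq:l1} and the attack that shifts one side of a cut are standard. Our propagation rule is certified propagation from Byzantine broadcast \cite{koo}. The value $1/4$ on geometric graphs is half of their local resilience for connectivity, which is studied in \cite{resilience}.

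\subsection{Method and Contributions}

The pieces used by StarSync are \emph{stars}: a camera together with the relative lengths of its edges. Stars overlap exactly along the edges of $G$. Their scales can therefore be synchronized on $G$ itself, where one corrupted direction spoils one equation. Under the assumptions of Section~\ref{sec:theory} (large degree, local density, exact clean directions, and few neighbors on a conic), we prove the following.

\begin{itemize}
\item \textbf{A reduction.} If every camera has a clean majority with a fixed margin, almost all stars can be computed almost entirely. The remaining errors are sparse in \emph{every} neighborhood. Any scalar synchronization routine that tolerates them yields exact recovery of all locations (Theorem~\ref{thm:reduction}).
\item \textbf{The cut condition.} On connected, locally connected graphs, a clean majority on every cut, with any fixed margin, suffices for polynomial-time recovery (Theorem~\ref{thm:cut}). Up to the margin, this is the condition known for displacements, and it is sharp.
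\item \textbf{The threshold on geometric graphs.} With a corruption budget per camera, the threshold on geometric graphs over a cube or flat torus is exactly $1/4$ (Corollary~\ref{cor:geo}). Planar layouts are allowed. Maximizing the number of satisfied edges can fail well below this threshold (Remark~\ref{rem:consensus}).
\end{itemize}

\section{The StarSync Framework}\label{sec:method}

Write $N(i)$ for the set of neighbors of $i$. The method receives a lower bound $D$ on the degrees, an upper bound $\Delta$ on the size of a ball of radius two, and a support level $\tau$. We count exact real operations, including $\log$, $\exp$ and square roots. Ties are broken arbitrarily. Two subroutines are used more than once.

\paragraph{Greedy clustering.}
There are finitely many items, and item $i$ has a nonempty set $K_i$ of solutions. Choose a solution that lies in $K_i$ for as many unassigned items as possible, and assign those items to it. They form a \emph{cluster}. Repeat until all items are assigned.

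\paragraph{Pivot vote.}
The input is a family of partial functions $f^a:J\to\R$, $a\in A$, and a test set $J_0\subseteq J$. Call $k\in J_0$ a \emph{pivot} if, for more than half of all $j\in J_0$, the difference $f^a(j)-f^a(k)$ is defined and takes one value for at least $3/4$ of all $a$. Choose a pivot $k$, and let $f(j)$ be the most frequent value of $f^a(j)-f^a(k)$, for each $j\in J$. If $A$ is empty, or there is no pivot or no value, put $f(j)=0$.

\subsection{Step 1: Local Patches and Triangulation}

A \emph{base} is an ordered triple $a=(a_1,a_2,a_3)$ of cameras, with repetitions allowed, whose common neighborhood $N(a)$ is nonempty. A \emph{shape} is a nonconstant triple $y\in(\R^3)^3$, taken modulo translation and nonzero scaling.

For each base, run greedy clustering. The items are the cameras $i\in N(a)$ whose three directions $d_{ia_r}$ are not all parallel. The set $K_i$ consists of the shapes for which the three lines $y_r+\R d_{ia_r}$ have a common point. The clusters are called \emph{patches}. Fix a representative $y$ for each patch. Each member $i$ then has a position $p_i$, the unique common point of its three lines.

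Next, for each patch $I$ of $a$ and each camera $j$, run greedy clustering on the items $i\in I\cap N(j)$ with $K_i=p_i+\R d_{ij}$. Let $P^a_{ij}$ be the point assigned to $i$, and put
\[
\lambda_i^a(j)=\|p_i-P^a_{ij}\|.
\]
The base $a$ \emph{supports} $(i,j)$ if this length is positive and the cluster containing $i$ has at least $\tau\Delta$ items.

\subsection{Step 2: One Star per Camera}

A base $a\in N(i)^3$ is \emph{admissible} for $i$ if it supports $(i,j)$ for more than half of all $j\in N(i)$. Apply the pivot vote to the partial functions $\log\lambda^a_i$, over the admissible bases, with $J=J_0=N(i)$. Exponentiating the output gives the star $\lambda_i:N(i)\to(0,\infty)$.

\subsection{Step 3: Synchronization and Location Recovery}

Let $\Sync$ be a routine that maps antisymmetric edge labels $w$ to a vector in $\R^V$. StarSync calls it once for the log-scales of the stars and three times for the coordinates. It then triangulates every camera from its neighbors. The steps are collected in Algorithm~\ref{alg}. We analyze two routines.

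\paragraph{The $\ell_1$ routine.}
Return any minimizer of \eqref{eq:l1}. This is the dual of a minimum-cost circulation problem and is solvable in strongly polynomial time \cite{orlin}.

\paragraph{The propagation routine, with parameters $\rho,\varepsilon$.}
Call $i$ and $i'$ \emph{twins} if $|N(i)\triangle N(i')|\le\rho D$; each camera is its own twin. For twins, let $\hat w_{ii'}$ be the median of $w_{ik}+w_{ki'}$ over their common neighbors $k$. Given a seed camera $s$, put $f^s(i)=\hat w_{is}$ for every twin $i$ of $s$. Then, as long as possible, give an unassigned camera $i$ a value that equals $\hat w_{ii'}+f^s(i')$ for at least $2\varepsilon D$ assigned twins $i'$. Do this for all seeds $s\in N(v_0)$, where $v_0$ is any fixed camera. Return the pivot vote of the functions $f^s$, with $J=V$ and $J_0=N(v_0)$.

\begin{algorithm}[t]
\caption{StarSync}\label{alg}
\begin{algorithmic}[1]
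\Require Graph $G$, directions $d_{ij}$, parameters $D,\Delta,\tau$, routine $\Sync$
\State For every base, compute its patches and the lengths $\lambda^a_i(j)$.
\State For every camera $i$, compute $\lambda_i$ by a pivot vote over its admissible bases.
\State Put $z=\Sync(w)$, where $w_{ij}=\log\lambda_i(j)-\log\lambda_j(i)$.
\State Put $v_{ij}=\big(\lambda_i(j)\lambda_j(i)e^{-z_i-z_j}\big)^{1/2}d_{ij}$.
\State Apply $\Sync$ to each coordinate of $v$ to obtain points $\hat x_i$.
\State For every $i$, return a point lying on the line $\hat x_j+\R d_{ij}$ for the most $j\in N(i)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees for StarSync}\label{sec:theory}

Let $\deg_b(i)$ be the number of corrupted edges at $i$. For $S\subseteq V$, let $\partial S$ be the set of edges between $S$ and $V\setminus S$. A \emph{conic} is the zero set, in an affine plane of $\R^3$, of a nonzero polynomial of degree at most two. In particular, every line is a conic.

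\begin{definition}
The graph is \emph{$(D,\kappa)$-locally dense} if every degree is at least $D$ and every ball of radius two has at most $\Delta=\kappa D$ vertices. The locations are \emph{$g$-scattered} if, for every camera, at most $g$ of its neighbors lie on any one conic.
\end{definition}

Generic locations in $\R^3$ are $3$-scattered, and generic planar locations are $5$-scattered. A planar square grid with disc neighborhoods is $O(\sqrt D)$-scattered. No bound on angles or on ratios of lengths is involved.

\begin{definition}
A pair $(X,F)$ with $X\subseteq V$ and $F\subseteq E$ is \emph{$\varepsilon$-sparse} if every camera has at most $\varepsilon D$ neighbors in $X$ and at most $\varepsilon D$ incident edges in $F$. An edge is \emph{intact} if it is clean, is not in $F$, and has no endpoint in $X$.

A routine $\Sync$ is \emph{$\varepsilon$-reliable for $E_b$} if the following holds for every $\varepsilon$-sparse pair and every $z^\star\in\R^V$. Whenever $w_{ij}=z_i^\star-z_j^\star$ on all intact edges, $\Sync(w)-z^\star$ is constant on $V\setminus X$. The routine is not told $E_b$, $X$ or $F$.
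\end{definition}

\begin{theorem}[Reduction to scalar synchronization]\label{thm:reduction}
Let $0<\gamma\le1/2$ and $0<\varepsilon\le\gamma/2$. Suppose that $G$ is $(D,\kappa)$-locally dense and that the locations are $g$-scattered, where
\begin{equation}\label{eq:tau}
\tau=\frac{\gamma\varepsilon^2}{1500\,\kappa^6},\qquad g\le\tau^{12}D.
\end{equation}
Suppose also that $\deg_b(i)\le(1/2-\gamma)\deg(i)$ for every $i$.
\begin{enumerate}[label=(\roman*)]
\item There are an $\varepsilon$-sparse pair $(X,F)$ and numbers $c_i>0$ such that $\lambda_i(j)=c_i\ell_{ij}$ for every clean edge $ij\notin F$ with $i\notin X$.
\item If $\Sync$ is $\varepsilon$-reliable for $E_b$, then StarSync recovers all $n$ locations exactly.
\end{enumerate}
Apart from the four calls to $\Sync$, the method uses $n\Delta^{O(1)}$ operations.
\end{theorem}

Since $g\ge1$, condition \eqref{eq:tau} requires a large degree. The requirement does not depend on $n$.

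For $0<\varphi\le1$, call $G$ \emph{$\varphi$-locally connected} if, for every camera $i$ and every partition $N(i)=A\sqcup A'$, there are at least $\varphi D|A||A'|$ walks of length two in $G$ from $A$ to $A'$. Complete graphs, balanced complete bipartite graphs, and the geometric graphs below have this property with constant $\varphi$.

\begin{theorem}[Recovery under a clean majority on every cut]\label{thm:cut}
Let $G$ be connected, $(D,\kappa)$-locally dense and $\varphi$-locally connected. Let $0<\gamma\le1/2$ and $\varepsilon=\gamma\varphi/(40\kappa)$, and let the locations be $g$-scattered, with $\tau$ and $g$ as in \eqref{eq:tau}. If
\begin{equation}\label{eq:cut}
|E_b\cap\partial S|\le(1/2-\gamma)\,|\partial S|\qquad\text{for all }S\subseteq V,
\end{equation}
then StarSync with the $\ell_1$ routine recovers all locations exactly, in polynomial time.
\end{theorem}

Condition \eqref{eq:cut} allows almost half of the edges at every camera to be corrupted, for example by a coherent false layout. It does not require a single clean triangle.

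The next result concerns the per-camera budget used in \cite{trip}. Call $G$ \emph{$(\rho,\beta)$-continuous} if $V$ can be partitioned into cells of size at least $\beta D$, which are the nodes of a connected graph, such that $|N(i)\triangle N(i')|\le\rho D$ whenever $i,i'$ lie in equal or adjacent cells. The algorithm does not need to know the cells.

\begin{theorem}[Recovery under a per-camera budget]\label{thm:quarter}
Let $G$ be $(D,\kappa)$-locally dense and $(\rho,\beta)$-continuous, with $0<\rho\le1/4$ and $\beta>0$. Put $\gamma=1/4$ and $\varepsilon=\min\{\rho/3,\beta/4\}$, and let the locations be $g$-scattered, with $\tau$ and $g$ as in \eqref{eq:tau}. If $\deg_b(i)\le(1/4-\rho)\deg(i)$ for all $i$, then StarSync with the propagation routine recovers all locations exactly, using $n\Delta^{O(1)}$ operations.
\end{theorem}

Both constants are optimal on every graph of sufficiently large degree in these classes.

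\begin{proposition}[Lower bounds]\label{prop:lower}
Let $G$ be connected and $(D,\kappa)$-locally dense, and let $x^\star$ be $g$-scattered with $g<D$.
\begin{enumerate}[label=(\roman*)]
\item Let $\emptyset\ne S\subsetneq V$ and $\partial S=B\sqcup B'$. There is a $2g$-scattered layout $x'$, not a scaled translate of $x^\star$, and one data set whose corrupted edges are $B$ for $x^\star$ and $B'$ for $x'$. This remains true if displacements are measured. Hence no estimator succeeds on both instances.
\item If $G$ is $\varphi$-locally connected, $\gamma>0$ and $D\ge9\kappa/(\gamma\varphi)$, one can choose $S,B,B'$ so that each of $B,B'$ contains at most a fraction $1/2+\gamma$ of every cut.
\item If $0<\rho<1/4$ and $4e\kappa D\exp(-2\rho^2D)\le1$, one can choose $S,B,B'$ so that each of $B,B'$ contains at most a fraction $1/4+\rho$ of the edges at every camera.
\end{enumerate}
\end{proposition}

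We now specialize to geometric graphs. Fix $m$, and let $M$ be $[0,1]^m$ or the flat torus $(\R/\mathbb Z)^m$. A sequence of graphs is \emph{geometric} if each graph comes with points $\xi_i\in M$, a radius $r\le1/8$ and a number $\delta$, with $\delta\to0$ along the sequence, such that:
\begin{enumerate}[label=(\alph*)]
\item $M$ is tiled by congruent cubes $Q$ of side at most $\delta r$, each containing $(1\pm\delta)\,n\operatorname{vol}(Q)$ points;
\item cameras whose points are within distance $(1-\delta)r$ are adjacent, and those farther apart than $r$ are not.
\end{enumerate}
Radius graphs on square lattices are geometric if their degrees tend to infinity, however slowly. By Chernoff's bound, radius graphs on uniform random points are geometric with high probability if $nr^m/\log n\to\infty$. So are symmetric $k$-nearest-neighbor graphs on uniform points of the torus, if $k/\log n\to\infty$ and $k=o(n)$. The locations $x_i^\star$ may depend on the points $\xi_i$ in any way.

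\begin{corollary}[Sharp thresholds on geometric graphs]\label{cor:geo}
Consider a geometric sequence with minimum degree $D$ and $o(D)$-scattered locations. Fix $\gamma,\rho\in(0,1/4)$. Far enough along the sequence, StarSync with the $\ell_1$ routine recovers all locations under \eqref{eq:cut}, and StarSync with the propagation routine recovers them if $\deg_b(i)\le(1/4-\rho)\deg(i)$ for all $i$. No estimator has the corresponding guarantee with $1/2+\gamma$ or with $1/4+\rho$.
\end{corollary}

\begin{remark}[Maximum consensus does not reach $1/4$]\label{rem:consensus}
Join $i,j\in\{1,\dots,n\}$ when $0<|i-j|\le k$, with $n\ge8k$ and $k\ge2$, as for frames of a video. The middle cut has $t$ edges of span $t$ for each $t\le k$. Let $B$ consist of those with span greater than $t_0=\lfloor k/\sqrt2\rfloor-1$. Since $t_0(t_0+1)<k(k+1)/2$, the set $B$ contains more than half of the cut. By Proposition~\ref{prop:lower}(i), a wrong layout can then satisfy more edges than the true one. Yet the corrupted fraction at each camera is at most
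\[
\frac{k-t_0}{2k}\le\frac{2-\sqrt2}{4}+\frac1k,\qquad\text{where }\frac{2-\sqrt2}{4}<0.147.
\]
\end{remark}

\begin{remark}[Two hypotheses that cannot be dropped]
Two cliques that share one camera form a connected, locally dense graph, but their relative scale is undetermined even without corruption. So Theorem~\ref{thm:cut} needs some form of local connectivity. It also needs to exclude conics, and not only lines. In a complete bipartite graph, place the two sides at $(s,1/s,0)$ and $(t,1/t,0)$, with every $s$ larger than every $t>0$. The layout $(s,0,0)$, $(0,1/t,0)$ has the same directions.
\end{remark}

Table~\ref{tab} compares these results with earlier ones. Large complete graphs satisfy the graph hypotheses of both Theorem~\ref{thm:cut} and Theorem~\ref{thm:quarter}. The $\ell_1$ theorem of \cite{trip} has two advantages over ours: it holds for all $n\ge4$, and it allows cameras on a nondegenerate conic.

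\begin{table}[t]
\centering\small
\caption{Guarantees under adversarial corruption with exact clean directions. The last two rows assume large degree. The TriP row recovers the scales of clean triangles.}\label{tab}
\begin{tabular}{p{0.2\linewidth}p{0.26\linewidth}p{0.15\linewidth}p{0.27\linewidth}}
\toprule
Theory & Graph & Locations & Corrupted fraction\\
\midrule
ShapeFit, LUD, Cycle-Sync & Erd\H{o}s--R\'enyi & Gaussian & $o(1)$ per camera\\
TriP, $\ell_1$ & complete & nondegenerate & below $1/24$ per camera\\
Theorem~\ref{thm:cut} & connected, locally dense, locally connected & scattered & $1/2-\gamma$ per cut (sharp)\\
Corollary~\ref{cor:geo} & geometric & scattered & $1/4-\rho$ per camera (sharp)\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Limitations}

On a locally dense graph of large degree with scattered locations, a clean majority at each camera determines almost all relative edge lengths. After that, translation averaging is a synchronization problem on the original graph. In the two settings studied here, the corruption thresholds are the same with and without measured distances.

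The theory assumes exact clean directions and exact arithmetic, and we prove no stability under noise. The degree required by \eqref{eq:tau} is polynomial in the parameters but far above practical values, and we report no experiments. The graph hypotheses concern the whole observed graph, so arbitrary spurious long-range edges are not covered. Finally, we determine the per-camera threshold only for continuous graphs.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Theory for Local Length Recovery}

\paragraph{Overview.}
This section proves Theorem~\ref{thm:reduction}. The adversary can create large false patches, and the algorithm never tries to identify them. The point is that an admissible base must support many clean edges, because clean edges are in the majority. For almost every camera, this forces its patch to agree with a scaled copy of the truth on a large set containing that camera. That set in turn triangulates almost all of the camera's clean neighbors correctly. These bounds hold for each base separately, so they can be summed inside any one neighborhood.

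Throughout the appendix we write $x_i$ for $x_i^\star$. A \emph{dilation} is a map $h(x)=\sigma x+b$ with ratio $\sigma\in\R$, where $\sigma=0$ is allowed.

\subsection{Three elementary lemmas}

\begin{lemma}[Three-point rigidity]\label{lem:conic}
Let $u_1,u_2,u_3\in\R^3$ be noncollinear, and let $y_1,y_2,y_3\in\R^3$. Suppose that no dilation maps each $u_r$ to $y_r$. Let $Z$ be the set of $x\in\R^3$ for which there are $p\in\R^3$ and $t_1,t_2,t_3\in\R$ with
\[
p-y_r=t_r(x-u_r),\qquad r=1,2,3.
\]
Then $Z$ is contained in a conic.
\end{lemma}

\begin{proof}
Assume $Z\neq\emptyset$. If each $y_r-y_s$ were a multiple of $u_r-u_s$, summing around the triangle would show that the three factors are equal, and this would give a dilation. So we may assume that $W=\operatorname{span}(u_1-u_2,\,y_1-y_2)$ has dimension two. For $x\in Z$,
\[
y_1-y_2=(t_2-t_1)(x-u_1)+t_2(u_1-u_2).
\]
Hence $t_1\ne t_2$, and so $x\in u_1+W$ and $p\in y_1+W$.

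Suppose first that $u_3\notin u_1+W$. Modulo $W$, the third equation reads $y_1-y_3\equiv t_3(u_1-u_3)$. Thus $t_3$ has the same value $\sigma$ for all $x\in Z$. The vectors
\[
e_r=(y_3-\sigma u_3)-(y_r-\sigma u_r),\qquad r=1,2,
\]
are not both zero, and $e_r=(t_r-\sigma)(x-u_r)$. Choosing $r$ with $e_r\neq0$ gives $Z\subseteq u_r+\R e_r$.

Now suppose that $u_3\in u_1+W$. Then $y_3\in y_1+W$. Translate the $u_r$ and $x$ by $-u_1$, and the $y_r$ and $p$ by $-y_1$, so that everything lies in $W\cong\R^2$. Let $\beta_r(x)$ be the barycentric coordinates of $x$ with respect to the $u_r$, so that $\sum_r\beta_r(x)(x-u_r)=0$. Multiplying $(x-u_r)\wedge(p-y_r)=0$ by $\beta_r(x)$ and summing gives
\[
\sum_r\beta_r(x)\,(x-u_r)\wedge y_r=0.
\]
The left side is a polynomial in $x$ of degree at most two. Its quadratic part is $x\wedge Lx$, where $L$ is the linear part of the affine map $\sum_r\beta_r(x)y_r$. This map sends $u_r$ to $y_r$, so $L$ is not scalar. Therefore $x\wedge Lx$ is not identically zero.
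\end{proof}

\begin{lemma}[Greedy clustering]\label{lem:greedy}
Run greedy clustering on at most $\Delta$ items. Let $I'$ be a set of items that share a solution $s^\star$, and suppose that every other solution lies in $K_i$ for at most $g$ items $i\in I'$. Then all but at most $2\sqrt{g\Delta}$ items of $I'$ are assigned to $s^\star$, in a single cluster.
\end{lemma}

\begin{proof}
Put $t=\sqrt{g\Delta}$. While more than $t$ items of $I'$ are unassigned, each new cluster has more than $t$ items. There are at most $\Delta/t$ such rounds, and each assigns at most $g$ items of $I'$ to a solution other than $s^\star$. At most $t$ items of $I'$ remain afterwards. The total is at most $g\Delta/t+t=2t$. No solution is chosen twice.
\end{proof}

\begin{lemma}[Pivot vote]\label{lem:pivot}
Let $L:J\to\R$ and let $b_a\in\R$ for $a\in A\ne\emptyset$. Call $j$ \emph{sound} if $f^a(j)=L(j)+b_a$ for more than $7/8$ of all $a$. If more than half of $J_0$ is sound, then the output $f$ differs from $L$ by a constant on the sound elements of $J$.
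\end{lemma}

\begin{proof}
For sound $j,j'$, we have $f^a(j)-f^a(j')=L(j)-L(j')$ for more than $3/4$ of all $a$. So every sound element of $J_0$ is a pivot. Let $k$ be the chosen pivot. Two majorities of $J_0$ intersect, so there are a sound $j'$ and a number $t$ with $f^a(j')-f^a(k)=t$ for at least $3/4$ of all $a$. For every sound $j$, it follows that $f^a(j)-f^a(k)=L(j)-L(j')+t$ for more than half of all $a$.
\end{proof}

\subsection{Estimates for one base}

Assume the hypotheses of Theorem~\ref{thm:reduction}. Then $g\le\tau^{12}\Delta$, so the loss in Lemma~\ref{lem:greedy} is at most $2\tau^6\Delta$. Put
\begin{equation}\label{eq:mu}
\mu=\frac{5\kappa\tau\Delta}{\gamma}=\frac{\varepsilon^2D}{300\,\kappa^4}.
\end{equation}
We use two counting facts. First, for a fixed base $a$, at most $\Delta$ cameras have a neighbor in $N(a)$, since they all lie within distance two of $a_1$. Second, among the neighbors of any camera there are at most $2g\Delta^2$ ordered triples with collinear locations. Indeed, at most $g\Delta^2$ triples have their first two locations equal, and otherwise those two locations leave at most $g$ choices for the third camera.

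\begin{lemma}[Triangulation from a correct subset]\label{lem:tri}
Let $I'$ be a subset of a patch of $a$, and suppose that $p_i=h(x_i)$ on $I'$ for some dilation $h$. Fix a camera $j$. Among the $i\in I'$ with $ij\in E_g$, all but at most $2\tau^6\Delta$ satisfy $P^a_{ij}=h(x_j)$, and these lie in one cluster.
\end{lemma}

\begin{proof}
For such $i$, the line $K_i$ equals $h(x_j)+\R(x_i-x_j)$. If it contains a point $P\ne h(x_j)$, then $x_i$ lies on the line $x_j+\R(P-h(x_j))$. This holds for at most $g$ neighbors of $j$. Apply Lemma~\ref{lem:greedy}.
\end{proof}

Call a base $a$ \emph{clean for $i$} if its three locations are noncollinear and all three edges $ia_r$ are clean.

\begin{lemma}[Clean bases are usually admissible]\label{lem:complete}
For every base $a$, there are at most $\mu$ cameras for which $a$ is clean but not admissible.
\end{lemma}

\begin{proof}
Let $I^\star$ be the set of cameras for which $a$ is clean, and assume it is nonempty. Its members are items in Step 1, and they share the true shape $(x_{a_1},x_{a_2},x_{a_3})$. By Lemma~\ref{lem:conic}, any other shape is a solution for at most $g$ of them. By Lemma~\ref{lem:greedy}, all but $2\tau^6\Delta$ of them lie in one patch and satisfy $p_i=h(x_i)$, where the dilation $h$ has nonzero ratio.

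Fix $j$ and apply Lemma~\ref{lem:tri}. If $P^a_{ij}=h(x_j)$ for one of these cameras, then $\lambda_i^a(j)>0$. So $(i,j)$ is supported, unless the cluster at $h(x_j)$ has fewer than $\tau\Delta$ items. Thus at most $4\tau^6\Delta+\tau\Delta\le5\tau\Delta$ cameras $i\in I^\star$ have $ij$ clean and $(i,j)$ unsupported. Summing over $j$ gives at most $5\tau\Delta^2$ pairs.

If $a$ is not admissible for $i$, then at least $\gamma D$ clean edges at $i$ are unsupported. The number of such $i\in I^\star$ is at most $5\tau\Delta^2/(\gamma D)=\mu$.
\end{proof}

The next lemma is the main step. It assumes nothing about the base or about the edges at the base.

\begin{lemma}[Admissible bases are usually correct]\label{lem:sound}
For every base $a$ there are numbers $c_i^a>0$, $i\in N(a)$, with the following property. For every camera $j$, at most $\mu$ cameras $i$ satisfy
\[
a\text{ is admissible for }i,\qquad ij\in E_g,\qquad \lambda_i^a(j)\ne c_i^a\ell_{ij}.
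\]
\end{lemma}

\begin{proof}
From each patch of $a$, repeatedly remove a set of at least $\tau^5\Delta$ cameras on which $p_i=h(x_i)$ for a single dilation $h$, until no such set remains. Call the removed sets \emph{classes}, and call the remaining members of the patches \emph{strays}. For $i$ in a class, let $h_i$ be the dilation of its class and let $\sigma_i$ be its ratio. Put $c_i^a=|\sigma_i|$ if $i$ is in a class and $\sigma_i\ne0$. Put $c_i^a=1$ otherwise.

The classes are disjoint subsets of $N(a)$, so there are at most $\tau^{-5}$ of them. By Lemma~\ref{lem:tri}, for every $j$,
\begin{equation}\label{eq:class}
\#\{i\text{ in a class}:\ ij\in E_g,\ P^a_{ij}\ne h_i(x_j)\}\le2\tau\Delta.
\end{equation}
If $\sigma_i\ne0$ and $P^a_{ij}=h_i(x_j)$, then $\lambda_i^a(j)=c_i^a\ell_{ij}$. It remains to show that $a$ is admissible for few cameras with $\sigma_i=0$ and for few strays. We use the fact that an admissible base supports at least $\gamma D$ clean edges at $i$.

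\emph{Cameras with $\sigma_i=0$.} Here $h_i(x_j)=p_i$. A supported pair has $P^a_{ij}\ne p_i$, so a supported clean pair is counted in \eqref{eq:class}. Summing over $j$ gives at most $2\tau\Delta^2$ such pairs. Hence $a$ is admissible for at most $2\kappa\tau\Delta/\gamma$ of these cameras.

\emph{Strays.} Consider the pairs $(j,C)$, where $C$ is a cluster of size at least $\tau\Delta$ formed when $j$ is triangulated from a patch of $a$. For fixed $j$ these clusters are disjoint subsets of $N(a)$, so there are at most $\Delta/\tau$ pairs. Let $m_{j,C}$ be the number of strays $i\in C$ with $ij\in E_g$.

The sum $\sum m_{j,C}^3$ is at most the number of tuples $(i_1,i_2,i_3,j)$ in which the $i_r$ are strays of one patch, the edges $i_rj$ are clean, and the lines $p_{i_r}+\R(x_j-x_{i_r})$ have a common point. There are three kinds of tuples.
\begin{itemize}
\item The locations $x_{i_r}$ are collinear. There are at most $2g\Delta^2$ such triples, each with at most $\Delta$ choices of $j$.
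\item They are noncollinear, and a dilation maps each $x_{i_r}$ to $p_{i_r}$. The dilation is determined by $i_1$ and $i_2$. Since the removal has stopped, there are fewer than $\tau^5\Delta$ choices of $i_3$. This gives at most $\tau^5\Delta^4$ tuples.
\item They are noncollinear, and there is no such dilation. By Lemma~\ref{lem:conic}, $x_j$ lies on a conic determined by the triple. Since $j\in N(i_1)$, this gives at most $g\Delta^3$ tuples.
\end{itemize}
Hence $\sum m_{j,C}^3\le3g\Delta^3+\tau^5\Delta^4\le8\tau^5\Delta^4$. By H\"older's inequality,
\[
\sum m_{j,C}\le(\Delta/\tau)^{2/3}(8\tau^5\Delta^4)^{1/3}=2\tau\Delta^2.
\]
The left side bounds the number of supported clean pairs $(i,j)$ with $i$ a stray. So $a$ is admissible for at most $2\kappa\tau\Delta/\gamma$ strays.

For each $j$, the total is at most $2\tau\Delta+4\kappa\tau\Delta/\gamma\le\mu$, because $\kappa/\gamma\ge2$.
\end{proof}

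\subsection{Proof of Theorem~\ref{thm:reduction}}

\paragraph{Cameras with few admissible bases.}
Let $X_1$ be the set of cameras with fewer than $D^3/16$ admissible bases. Every camera has at least $(D/2)^3-2g\Delta^2\ge3D^3/32$ clean bases. So each $i\in X_1$ has at least $D^3/32$ bases that are clean but not admissible for it.

Fix a camera $v$. All bases in $N(i)^3$ with $i\in N(v)$ consist of cameras within distance two of $v$, so there are at most $\Delta^3$ of them. Lemma~\ref{lem:complete} gives
\begin{equation}\label{eq:X1}
|X_1\cap N(v)|\le32\kappa^3\mu.
\end{equation}

\paragraph{Unsound neighbors.}
For $i\notin X_1$, call a clean neighbor $j$ \emph{unsound at $i$} if $\lambda_i^a(j)\ne c_i^a\ell_{ij}$ for at least $1/8$ of the bases admissible for $i$. These are at least $D^3/128$ bases. Summing Lemma~\ref{lem:sound} over the at most $\Delta^3$ bases within distance two of $j$ gives
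\begin{equation}\label{eq:unsound}
\#\{i\notin X_1:\ j\text{ is unsound at }i\}\le128\kappa^3\mu\qquad\text{for every }j.
\end{equation}
Let $X_2$ be the set of $i\notin X_1$ with more than $\varepsilon D/2$ unsound neighbors. Summing \eqref{eq:unsound} over the at most $\Delta$ cameras $j$ within distance two of $v$ gives
\begin{equation}\label{eq:X2}
|X_2\cap N(v)|\le256\kappa^4\mu/\varepsilon.
\end{equation}

\paragraph{Part (i).}
Put $X=X_1\cup X_2$. Let $F$ consist of the clean edges that can be written as $ij$ with $i\notin X$ and $j$ unsound at $i$. By \eqref{eq:mu}, \eqref{eq:X1} and \eqref{eq:X2},
\[
|X\cap N(v)|\le288\kappa^4\mu/\varepsilon\le\varepsilon D.
\]
By \eqref{eq:unsound}, the degree of $v$ in $F$ is at most $\varepsilon D/2+128\kappa^3\mu\le\varepsilon D$. So $(X,F)$ is $\varepsilon$-sparse.

Let $i\notin X$. At least $(1/2+\gamma)\deg(i)-\varepsilon D/2>\deg(i)/2$ of its neighbors are clean and not unsound. Lemma~\ref{lem:pivot}, with $L(j)=\log\ell_{ij}$ and $b_a=\log c_i^a$, gives a number $c_i>0$ such that $\lambda_i(j)=c_i\ell_{ij}$ for all these neighbors. For $i\in X$, put $c_i=1$.

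\paragraph{Part (ii).}
On intact edges, $w_{ij}=\log c_i-\log c_j$. By reliability, there is $\alpha>0$ with $c_ie^{-z_i}=\alpha$ for all $i\notin X$. Hence $v_{ij}=\alpha(x_i-x_j)$ on intact edges. By reliability again, there is $b\in\R^3$ with $\hat x_i=\alpha x_i+b$ for all $i\notin X$.

Now take any camera $i$, possibly in $X$, and put $\tilde x_i=\alpha x_i+b$. For each clean neighbor $j\notin X$, the line used in the last step is $\tilde x_i+\R(x_i-x_j)$. So $\tilde x_i$ lies on at least $(1/2+\gamma)\deg(i)-\varepsilon D$ of the lines, counted with multiplicity. Any other point lies on at most $g$ of these lines, and therefore on at most $g+(1/2-\gamma)\deg(i)+\varepsilon D$ lines in all. Since $g+2\varepsilon D<2\gamma D$, the algorithm returns $\tilde x_i$.

\paragraph{Running time.}
There are at most $n\Delta^3$ bases. Modulo translations, the triples $y$ that solve an item form a linear subspace of $\R^6$. Any intersection of such subspaces is an intersection of at most six of them, so a most popular shape can be found by enumeration in $\Delta^{O(1)}$ operations. For lines, it suffices to test the pairwise intersection points and one point on each line. Each vote in Step 2 also takes $\Delta^{O(1)}$ operations. \qed

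\section{Theory for \texorpdfstring{$\ell_1$}{L1} Synchronization}

\paragraph{Overview.}
We prove Theorem~\ref{thm:cut}. A camera in $X$ may have all of its labels wrong, so the intact edges need not be a majority of every cut. They are a majority once every camera of $X$ has been moved to the cheaper side of the cut.

\begin{lemma}[Sparse errors occupy little of a cut]\label{lem:thin}
Let $G$ be $(D,\kappa)$-locally dense and $\varphi$-locally connected, with $D\ge2$. Let $(X,F)$ be $\varepsilon$-sparse and let $S\subseteq V$. Put $m_i=\min\{|N(i)\cap S|,\,|N(i)\setminus S|\}$. Then
\[
|F\cap\partial S|\le\frac{12\varepsilon\kappa}{\varphi}|\partial S|,\qquad
\sum_{i\in X}m_i\le\frac{8\varepsilon\kappa}{\varphi}|\partial S|.
\]
\end{lemma}

\begin{proof}
Orient each edge $ij\in F\cap\partial S$ so that $i\in S$. Local connectivity at $i$, with $A=\{j\}$, gives at least $\varphi D(D-1)\ge\varphi D^2/2$ closed walks $(i,j,u,k)$. A closed walk crosses the cut an even number of times, so one of the steps $ju$, $uk$, $ki$ also crosses it.

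We count these walks by that step. There are three positions and $2|\partial S|$ oriented cut edges. Of the two remaining vertices, one has at most $\Delta$ choices. The other is joined to an already chosen vertex by the edge of $F$, and has at most $\varepsilon D$ choices. Hence
\[
|F\cap\partial S|\,\varphi D^2/2\le6|\partial S|\,\varepsilon D\Delta,
\]
which is the first bound.

For $i\in X$, take $A=N(i)\cap S$. Then $|A||A'|\ge m_iD/2$, so there are at least $\varphi D^2m_i/2$ walks $(j,u,k)$ from $A$ to $A'$. One of the two steps of each walk crosses the cut. Given its position and the oriented cut edge, one of $j,k$ is known. Then $i$ has at most $\varepsilon D$ choices, and the other of $j,k$ has at most $\Delta$. Hence
\[
\frac{\varphi D^2}{2}\sum_{i\in X}m_i\le4|\partial S|\,\varepsilon D\Delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Taking $S=\{i\}$ in \eqref{eq:cut} gives the degree hypothesis of Theorem~\ref{thm:reduction}, and $\varepsilon\le\gamma/2$. It remains to show that the $\ell_1$ routine is $\varepsilon$-reliable for $E_b$.

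Fix an $\varepsilon$-sparse pair $(X,F)$ and labels that agree with $z^\star$ on intact edges. Let $z$ minimize \eqref{eq:l1}, and suppose that $e=z-z^\star$ is not constant on $V\setminus X$. Let $S_0$ be the subset of $V\setminus X$ on which $e$ attains its maximum over $V\setminus X$. Among all $S$ with $S\setminus X=S_0$, choose one with $|\partial S|$ smallest. This set is nonempty and proper, so $|\partial S|>0$.

By minimality, each $i\in X$ is incident to exactly $m_i$ cut edges. By \eqref{eq:cut} and Lemma~\ref{lem:thin}, the number of cut edges that are not intact is at most
\[
\Big(\frac12-\gamma+\frac{20\varepsilon\kappa}{\varphi}\Big)|\partial S|=\Big(\frac12-\frac\gamma2\Big)|\partial S|.
\]
An intact cut edge $ij$ with $i\in S$ has residual $e_i-e_j>0$. Subtract a small $t>0$ from $z$ on $S$. The cost of each intact cut edge falls by $t$, the cost of each other cut edge rises by at most $t$, and all remaining costs are unchanged. The objective decreases, which is a contradiction.
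\end{proof}

\section{Theory for the Propagation Routine}

\paragraph{Overview.}
Two twins together lose less than half of their common neighbors to corruption. So $\hat w$ is correct on every pair of twins outside $X$, and $X$ is too sparse to outvote these pairs.

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
We have $\varepsilon\le1/12\le\gamma/2$, so Theorem~\ref{thm:reduction} applies. We show that the routine is $\varepsilon$-reliable for $E_b$. Fix an $\varepsilon$-sparse pair $(X,F)$ and labels that agree with $z^\star$ on intact edges.

\emph{Twin labels are correct.} Let $i,i'\notin X$ be twins with $t$ common neighbors. Then $t\ge3D/4$ and $\deg(i)+\deg(i')\le2t+\rho D$. The number of common neighbors $k$ for which $ik$ or $ki'$ is not intact is at most
\[
\Big(\frac14-\rho\Big)(2t+\rho D)+3\varepsilon D\le\frac t2-2\rho t+\frac{5\rho D}{4}<\frac t2.
\]
Therefore $\hat w_{ii'}=z_i^\star-z_{i'}^\star$.

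\emph{Few twins lie in $X$.} Each twin of a camera $i$ is adjacent to at least $3\deg(i)/4$ members of $N(i)$. Each member of $N(i)$ has at most $\varepsilon D$ neighbors in $X$. So $i$ has at most $4\varepsilon D/3<2\varepsilon D$ twins in $X$. In particular, each cell has at least $\beta D-2\varepsilon D\ge2\varepsilon D$ members outside $X$.

\emph{Propagation from a seed $s\notin X$.} We claim that every assigned camera $i\notin X$ receives the value $z_i^\star-z_s^\star$. This holds for the twins of $s$. Any later value is proposed by at least $2\varepsilon D$ twins, one of which lies outside $X$, so the claim follows by induction.

The whole cell of $s$ is assigned at the start. Suppose that all members outside $X$ of some cell are assigned. Then each $i\notin X$ in an adjacent cell has at least $2\varepsilon D$ equal proposals, so it is assigned before the process stops. The graph of cells is connected. Hence $f^s=z^\star-z_s^\star$ on all of $V\setminus X$.

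\emph{The vote.} A fraction at least $1-\varepsilon>7/8$ of $N(v_0)$ lies outside $X$. So every camera outside $X$ is sound in Lemma~\ref{lem:pivot}, with $L=z^\star$ and $b_s=-z_s^\star$, and more than half of $J_0$ is sound. The lemma gives reliability.

Twins are within distance two of each other, and there are at most $\Delta$ seeds. If a camera is re-examined only when one of its twins receives a value, the routine uses $n\Delta^{O(1)}$ operations.
\end{proof}

\section{Lower Bounds and Geometric Graphs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Choose a nonzero vector $t$ that is parallel to none of the vectors $x_i-x_j$ with $ij\in\partial S$. Put $x_i'=x_i+t$ on $S$ and $x'_i=x_i$ elsewhere. The two layouts have equal displacements off $\partial S$ and different directions on every edge of $\partial S$. Report the measurement of $x'$ on $B$ and that of $x$ on all other edges. The corrupted sets are then $B$ and $B'$ respectively.

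In the layout $x'$, a conic contains at most $g$ neighbors of a camera from each side of the cut, so $x'$ is $2g$-scattered. Since $g<D$, the layout $x$ has at least three distinct locations, and two of them lie on the same side. A dilation taking $x$ to $x'$ would therefore have ratio one. Its shift would have to equal both $t$ and $0$, which is impossible.

(ii) Take $S=\{i\}$ and split its edges as evenly as possible. Let $T\subseteq V$, and define $m_i$ for the cut $\partial T$. The pair $(\{i\},\emptyset)$ is $(1/D)$-sparse, so Lemma~\ref{lem:thin} gives $m_i\le8\kappa|\partial T|/(\varphi D)$. The number of edges of $\partial T$ at $i$ is either $m_i$ or $\deg(i)-m_i$. In the first case, $|B\cap\partial T|\le m_i\le\gamma|\partial T|$. In the second case, $|\partial T|\ge\deg(i)-m_i\ge D/2$, and
\[
|B|\le\frac{\deg(i)+1}{2}\le\frac{|\partial T|+m_i+1}{2}\le\Big(\frac12+\frac{5\kappa}{\varphi D}\Big)|\partial T|\le\Big(\frac12+\gamma\Big)|\partial T|.
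\]
The same bounds hold for $B'$.

(iii) Put each camera in $S$ independently with probability $1/2$, and independently color each edge red or blue with equal probability. Let $B$ and $B'$ be the red and blue cut edges. Given the side of $i$, its edges lie in $B$ independently with probability $1/4$, and likewise for $B'$. Call $i$ bad if one of these two degrees differs from $\deg(i)/4$ by more than $\rho\deg(i)$. By Hoeffding's inequality, this has probability at most $4\exp(-2\rho^2D)$.

The event is mutually independent of the corresponding events for all cameras at distance greater than two. The Lov\'asz local lemma \cite{alonspencer} states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. Here $d+1\le\kappa D$, so some outcome has no bad camera. Since $\rho<1/4$, its cut is nonempty, and so $S$ is nonempty and proper.
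\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geo}]
We verify the graph hypotheses. Constants depend only on $m$ and $\rho$. Every tile in (a) contains a point, so $nr^m\to\infty$. Let $K$ be a ball of radius at most $2r$ or a cube of side at most $r$. The tiles that meet its boundary have total volume $O(\delta r^m)$. Hence, uniformly in $K$,
\begin{equation}\label{eq:count}
\#\{i:\xi_i\in K\}=n\big(\operatorname{vol}(K\cap M)+o(r^m)\big).
\end{equation}
Such a ball, if centered in $M$, has at least a fraction $2^{-m}$ of its volume in $M$.

\emph{Local density.} By (b) and \eqref{eq:count}, all degrees and all graph balls of radius two have size $\Theta(nr^m)$. So $D\to\infty$ and $\kappa=O(1)$.

\emph{Local connectivity.} Fix $i$. Let $U$ be the set of its neighbors whose points are within distance $r/4$ of $\xi_i$, so that $|U|=\Omega(D)$. If $j\in U$ and $k\in N(i)$, then $\xi_j$ and $\xi_k$ are within distance $5r/4$. Every point within $r/4$ of their midpoint is within $7r/8$ of both. So $j$ and $k$ have $\Omega(D)$ common neighbors.

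In a partition $N(i)=A\sqcup A'$, one part contains at least half of $U$. So at least
\[
\tfrac12|U|\min\{|A|,|A'|\}\ge\frac{|U|}{2\Delta}|A||A'|
\]
pairs in $A\times A'$ have a member in $U$. This gives $\varphi=\Omega(1)$.

\emph{Continuity.} Let $\xi_i,\xi_{i'}$ be within distance $s\le r/2$. Apart from $i$ and $i'$, the members of $N(i)\triangle N(i')$ have points at distance between $(1-\delta)r-s$ and $r+s$ from $\xi_i$. By \eqref{eq:count}, there are $O(nsr^{m-1})+o(D)$ of them. So $|N(i)\triangle N(i')|\le\rho D$ when $s$ is a small enough constant multiple of $r$.

For this $s$, tile $M$ by cubes of side $1/\lceil2\sqrt m/s\rceil$, and call two cubes adjacent if they share a facet. Points in equal or adjacent cubes are within distance $s$. By \eqref{eq:count}, each cube contains $\Omega(D)$ points. So $G$ is $(\rho,\beta)$-continuous with $\beta=\Omega(1)$. The same tiling shows that $G$ is connected.

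Thus $\tau$ can be taken constant in each of Theorems~\ref{thm:cut} and~\ref{thm:quarter}, and $g=o(D)$ eventually satisfies \eqref{eq:tau}. This proves the two guarantees. The impossibility statements follow from Proposition~\ref{prop:lower}, because $D\to\infty$ and the second layout is also $o(D)$-scattered.
\end{proof}

\end{document}
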